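# Which functions of the ratio matrix locate a change in covariance?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A change in the covariance of a moderate dimensional series can be sought by scanning a sum $\sum_j f(x_j)$ over the eigenvalues of the ratio of two sample covariance matrices. We determine which functions make this scan peak at the change. The data are independent, mean zero Gaussian scale mixtures with a logarithmic moment, and $p/n\to\gamma>0$. There is one change, of bounded size, in a positive fraction of directions, and candidate segments hold at least a fixed fraction $t_0>\gamma$ of the data. We allow any $C^2$ function that varies continuously with the candidate, and any non-random centring. Up to a positive constant factor and additive terms, exactly one choice is consistent for all mixing laws and changes: the unweighted Gaussian log likelihood ratio. The statistic of Ryan and Killick is inconsistent even for Gaussian data. It places every sufficiently small proportional increase in covariance in the first half of the series, wherever that increase occurs. Finally, we show that the likelihood ratio, with a centring estimated from the data, has error $O_P(1)$, and that for Gaussian data it is exact with probability tending to one.

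*Keywords:* changepoint, ratio matrices, linear spectral statistics, consistency

## 1 Introduction

When a camera monitors a plot of soil, it is rarely enough to learn that the covariance of the pixels has changed. The analyst needs the time of the change, in order to match it with rainfall and to fit a model on each side. The baseline covariance is unknown, and the number of pixels is not negligible beside the number of images. Lighting may also multiply a whole image by a random factor, so the data need not be Gaussian.

In fixed dimension, changes in covariance have been treated by likelihood (Chen and Gupta, 2004) and by cumulative sums (Aue et al., 2009). In growing dimension, estimators with localisation guarantees have been built from differences of sample covariances (Wang et al., 2021; Dette et al., 2022; Cui et al., 2025). These are not invariant under linear maps of the data. Ryan and Killick (2021) obtain invariance by summing a function of the eigenvalues of a ratio matrix, calibrated through the central limit theorem of Zheng (2012). They observe that other functions could be used, and argue that a suitable one should be symmetric under matrix inversion. Bao et al. (2026) use statistics of the same type online.

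The closest work to ours is that of Dörnemann and Dette (2024). They scan the corrected likelihood ratio of Bai et al. (2009), derive its limit under the null hypothesis, and propose an estimator of the location. Their simulations show that the Ryan–Killick estimator is biased, and they leave the theory under a change open. For a different scan, in multivariate regression, Li (2026) shows that detection need not give localisation. We know of no work asking which functions of the ratio matrix can locate a change.

We answer this question for a single change in Gaussian scale mixtures, with dimension proportional to the sample size. In fixed dimension many functions work. In moderate dimension only the Gaussian likelihood ratio works for all mixing laws, and it is the departures from normality that single it out. In particular, inversion symmetry must be given up.

In Section 2, we define the class of scans. In Section 3, we show that the Ryan–Killick scan fails and state the characterisation. In Section 4, we give a data driven estimator with bounded error and examine how large the mislocated changes can be. Proofs are in the appendices.

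## 2 Two Sample Scans for the Covariance

Let $X_1,\dots,X_n\in\mathbb R^p$ be given by

$$X_i=\sqrt{r_i}\,\Sigma_1^{1/2}Z_i\quad(i\le\tau),\qquad X_i=\sqrt{r_i}\,\Sigma_2^{1/2}Z_i\quad(i>\tau),\tag{1}$$

where $\Sigma_1,\Sigma_2$ are positive definite and the $Z_i$ are independent $N(0,I_p)$ vectors. The $r_i>0$ are independent of these and of each other, with common *mixing law* $\nu$. Gaussian data correspond to $\nu=\delta_1$. The model also covers contaminated normal and multivariate $t$ data. A change is *proportional* if $\Sigma_1=\kappa\Sigma_2$ for a fixed $\kappa\ne1$.

Fix $t_0\in(0,1/2)$, and put $\ell=\lceil t_0n\rceil$ and $\mathcal I=[t_0,1-t_0]$. For a candidate $\ell\le k\le n-\ell$, let

$$A_k=\frac1k\sum_{i\le k}X_iX_i^T,\qquad B_k=\frac1{n-k}\sum_{i>k}X_iX_i^T,$$

and let $x_1(k),\dots,x_p(k)$ be the eigenvalues of the ratio matrix $B_k^{-1}A_k$.

A *family* $f=(f_t)_{t\in\mathcal I}$ consists of $C^2$ functions on $(0,\infty)$ such that $(t,x)\mapsto f_t(x)$ is continuous. Given non-random numbers $c_n(k)$, the *centring*, we define the scan

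$$T_f(k)=\frac1p\sum_{j=1}^pf_{k/n}\big(x_j(k)\big)-c_n(k),\tag{2}$$

and let $\hat\tau$ be its smallest maximiser. Any weighting of the candidates is absorbed into $f_t$.

Two families will be important. The first is

$$f_t(x)=w(t)f^*(x),\qquad f^*(x)=(1-x)^2+(1-1/x)^2,$$

with $w>0$. Take $1/w$ to be the limiting null standard deviation, and centre at the null limit. Then (2) is the Ryan–Killick statistic divided by $p$, up to a term that is uniformly $o_P(1)$. Such terms affect none of our negative results. The second family is

$$g_t(x)=\log(tx+1-t)-t\log x.$$

For $t=k/n$, the sum $\sum_jg_t(x_j(k))$ is $2/n$ times the Gaussian log likelihood ratio for a change at $k$.

When $p$ is fixed, the first family causes no difficulty. Let $\tau/n\to\theta$, let $\nu=\delta_1$ and $w(t)=t(1-t)$, and let $\lambda_j$ be the eigenvalues of $\Sigma_2^{-1}\Sigma_1$. For $t\ge\theta$ the scan tends to

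$$p^{-1}t(1-t)\sum_jf^*\big(1+(\lambda_j-1)\theta/t\big).$$

This decreases in $t$, because $f^*$ is convex and vanishes only at $1$. The case $t\le\theta$ is symmetric, so the scan peaks at the change.

## 3 Random Matrix Theory

We work under two assumptions.

**Assumption 3.1.** The mixing law satisfies $\int|\log r|\,d\nu(r)<\infty$. As $n\to\infty$, $p/n\to\gamma\in(0,t_0)$ and $\tau/n\to\theta\in(t_0,1-t_0)$.

**Assumption 3.2.** The eigenvalues $\lambda_j$ of $\Sigma_2^{-1}\Sigma_1$ lie in $[1/K,K]$ for some fixed $K$, and their empirical distribution converges to a law $H\neq\delta_1$.

Nothing is assumed about the conditioning of $\Sigma_1$ itself. From now on $\gamma$ and $t_0$ are fixed.

**Definition 3.3.** A family *locates changes under $\nu$* if there is a centring for which $\hat\tau/n\to\theta$ in probability whenever Assumptions 3.1 and 3.2 hold. The centring may depend on $\nu$, but not on $\tau,\Sigma_1,\Sigma_2$. The family *locates proportional changes under $\nu$* if this holds for proportional changes.

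For Gaussian data with no change and $k/n\to t$, put $\gamma_1=\gamma/t$ and $\gamma_2=\gamma/(1-t)$. Silverstein (1985) showed that the empirical distribution of the $x_j(k)$ converges to

$$F_{\gamma,t}(dx)=\frac{\sqrt{Q(x)_+}}{2\pi x(\gamma_1+\gamma_2x)}\,dx,\qquad Q(x)=4x-\{(1-\gamma_2)x+1-\gamma_1\}^2.\tag{3}$$

This law is not concentrated at $1$. As a result, a small change can move the scan to first order, in a direction that depends on the candidate.

**Theorem 3.4.** *Let $\nu=\delta_1$ and $f_t(x)=w(t)\psi(\log x)$, where $w$ is continuous and positive and $\psi$ is even, $C^2$ and strictly convex. Take $c_n(k)=\int f_{k/n}\,dF_{\gamma,k/n}$, and let Assumption 3.1 hold. For every $\theta$ there are $c,\epsilon_0>0$ with the following property. If $\Sigma_1=\kappa\Sigma_2$ for a fixed $\kappa$ with $0<|\log\kappa|<\epsilon_0$, then $\max_kT_f(k)$ has a positive limit in probability, and*

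$$P(\hat\tau/n<\tfrac12-c)\to1\ \text{ if }\kappa<1,\qquad P(\hat\tau/n>\tfrac12+c)\to1\ \text{ if }\kappa>1.$$

*Moreover, no other centring makes this family locate proportional changes under $\delta_1$.*

The theorem covers $f^*$, for which $\psi(y)=2-4\cosh y+2\cosh2y$. It also covers $\log^2x$ and $x+1/x-2$. The Ryan–Killick test thus detects these changes with probability tending to one, but the direction of the change decides which half of the data receives the estimate.

Our main result shows how little freedom there is in repairing this.

**Theorem 3.5.** *Fix $0<\gamma<t_0<1/2$, and let $f$ be a family.*

*(a) Let $\eta_0>0$. Suppose that $f$ locates proportional changes under every $\nu$ that has at most three support points and satisfies $\nu(\{1\})\ge1-\eta_0$. Then $f_t=w(t)g_t+b(t)$ for continuous functions $w,b$, and $w$ is not identically zero.*

*(b) The following are equivalent:*

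1. *$f$ locates proportional changes under every $\nu$ with at most three support points;*
2. *$f_t=wg_t+b(t)$ for a constant $w>0$ and a continuous function $b$;*
3. *$f$ locates changes under every $\nu$ with $\int|\log r|\,d\nu<\infty$.*

By (a), an arbitrarily small contamination of the Gaussian law determines the shape of $f_t$ on all of $(0,\infty)$. By (b), larger departures also rule out every non-constant weight.

As $x\to\infty$ we have $g_t(x)\sim(1-t)\log x$ and $g_t(1/x)\sim t\log x$. Hence the hypothesis of (a) fails for every family with the inversion symmetry $f_t(x)=f_t(1/x)$. It also fails for every family $w(t)f(x)$ built from a single function.

The proof has the following outline. Consistency forces the first order effect of a proportional change to vanish, which says that $xf_t'(x)$ has mean zero under the limiting null spectrum. That spectrum depends on $\nu$, as in El Karoui (2009). We show that, as $\nu$ varies, only multiples of $xg_t'(x)$ always have mean zero. The sufficiency of $g_t$ is related to the unbiasedness of the modified likelihood ratio test for two Gaussian samples (Sugiura and Nagao, 1968).

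## 4 Practical Considerations

### 4.1 Centring the Scan

Theorem 3.5 allows the centring to depend on $\nu$, which is usually unknown. For $s>\gamma$, define

$$V_s(e)=s\int\log(1+re)\,d\nu(r)-\gamma\log e,\qquad\Gamma(s)=\min_{e>0}V_s(e),$$

and write $e(s)$ for the minimiser. The first $\ell$ observations precede the change, so we estimate $\Gamma$ by

$$\hat r_i=X_i^T\Big(\sum_{j\le\ell,\,j\ne i}X_jX_j^T\Big)^{-1}X_i,\qquad\hat\Gamma(s)=\min_{e>0}\Big\{\frac s\ell\sum_{i\le\ell}\log(1+\hat r_ie)-\frac pn\log e\Big\}.$$

Put $S_k=p^{-1}\sum_{i\le k}X_iX_i^T$ and $\tilde S_k=p^{-1}\sum_{i>k}X_iX_i^T$. With $\tilde\Gamma$ equal to either $\Gamma$ or $\hat\Gamma$, let

$$C(k)=k\{\log\det S_k-n\tilde\Gamma(k/n)\}+(n-k)\{\log\det\tilde S_k-n\tilde\Gamma(1-k/n)\}.\tag{4}$$

Minimising $C$ is the same as maximising $T_g$ with a particular centring.

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold, and let $\hat\tau$ minimise (4) over $\ell\le k\le n-\ell$. For either choice of $\tilde\Gamma$, we have $\hat\tau-\tau=O_P(1)$. If $\nu=\delta_1$, then $P(\hat\tau=\tau)\to1$.*

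With $\hat\Gamma$, the estimator is invariant under invertible linear maps and has no tuning parameter except $\ell$. It does not need the data to have finite variance. When $\nu=\delta_1$,

$$\Gamma(s)=s\log s-(s-\gamma)\log(s-\gamma)-\gamma\log\gamma.$$

Then (4) gives the known-mean version of the Dörnemann–Dette estimator, up to lower order terms in the centring.

### 4.2 Size of the Mislocated Changes

Theorem 3.4 does not say how large $\epsilon_0$ is. For a change at the midpoint there is an explicit criterion. Put $c=2\gamma$, $q=1-c$ and $\beta=1/(q\kappa+c)$. Let $\Xi(\kappa)=d_2-2d_1+d_{-2}-2d_{-1}$, where

$$d_1=\frac{1-\kappa}q+\frac{c\kappa}{q^2},\qquad d_2=\frac{c(1-2\kappa^2)}{q^2}+\frac{2\kappa(1-\kappa)+2c^2\kappa^2}{q^3}+\frac{3c\kappa^2}{q^4},$$

$$d_{-1}=\frac{q-\beta}{\kappa q^2},\qquad d_{-2}=\frac{c(3q-2\beta)}{\kappa^2q^3}+\frac{2(q-\beta)+c\beta(\beta-2)}{\kappa^2q^4}.$$

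**Proposition 4.2.** *In the setting of Theorem 3.4, let $\theta=1/2$ and $f_t=w(t)f^*$, where $w$ is differentiable and $w(t)=w(1-t)$. Suppose that $\Sigma_1=\kappa\Sigma_2$ or $\Sigma_2=\kappa\Sigma_1$, with $\Xi(\kappa)>0$. Then $P(|\hat\tau/n-1/2|>c')\to1$ for some $c'>0$.*

Ryan and Killick simulate midpoint changes that multiply the standard deviation by $1.05$, $1.1$, $1.15$ and $1.2$. Two of their designs have $p/n=0.1$. At this ratio the corresponding values of $\Xi$ are $0.28$, $0.36$, $0.28$ and $0.07$, to two decimal places. The estimator is therefore inconsistent for all four changes.

## 5 Conclusion

In the model (1) with $p/n\to\gamma>0$, requiring a scan of the form (2) to peak at the change for every mixing law determines the statistic. The answer is the Gaussian likelihood ratio, which locates the change to within $O_P(1)$ observations once it is suitably centred. It is also a difference of segment costs, which is the form that dynamic programming requires.

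The results have limits. We treat one change of fixed size, a known mean, and segments longer than the dimension. The characterisation concerns sums over eigenvalues with a non-random centring. It does not cover nonlinear functionals of the spectrum or general data dependent centrings. We also do not claim uniqueness when only exactly Gaussian data are admitted. In that case our negative results are Theorem 3.4 and Proposition 4.2.

## A Auxiliary Results

By invariance we take $\Sigma_2=I_p$ and $\Sigma_1=\Lambda=\mathrm{diag}(\lambda_j)$. Angle brackets denote averages over $j\le p$, and $\alpha\star\nu$ is the image of $\nu$ under $r\mapsto\alpha r$. Limits of random quantities are in probability.

For a finite measure $\nu$ with a logarithmic moment and mass greater than $\gamma$, put

$$\Gamma[\nu]=\min_{e>0}\Big\{\int\log(1+re)\,d\nu(r)-\gamma\log e\Big\}.$$

Thus $\Gamma(s)=\Gamma[s\nu]$ and $\Gamma[\alpha\star\nu]=\Gamma[\nu]+\gamma\log\alpha$. The objective is coercive and strictly convex in $\log e$, and its minimiser solves

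$$\int\frac{re}{1+re}\,d\nu(r)=\gamma.\tag{5}$$

First derivatives of $\Gamma$ with respect to parameters of $\nu$ may therefore be computed with $e$ held fixed.

We use two standard bounds, each valid outside an event of exponentially small probability. If $p/N$ has a limit in $(0,1)$, the eigenvalues of $p^{-1}\sum_{i\le N}Z_iZ_i^T$ lie in a fixed compact subset of $(0,\infty)$ (Davidson and Szarek, 2001, Theorem II.13). If $B$ has bounded norm and is independent of $Z_i$, then $|Z_i^TBZ_i-\operatorname{tr}B|\le\epsilon p$ for any fixed $\epsilon>0$.

We also use Theorem 4.1 of Hachem et al. (2007), in the following special case. Let $Y$ be a $p\times N$ matrix with independent entries $Y_{ji}\sim N(0,v_{ij})$. Suppose that the $pv_{ij}$ are uniformly bounded and that $p/N$ has a limit in $(0,\infty)$. Then, for fixed $z>0$,

$$E\log\det(zI_p+YY^T)=-\sum_j\log q_j-\sum_i\log w_i-\sum_{i,j}v_{ij}w_iq_j+o(p),\tag{6}$$

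where $(q,w)$ is the positive solution of $q_j^{-1}=z+\sum_iv_{ij}w_i$ and $w_i^{-1}=1+\sum_jv_{ij}q_j$.

**Lemma A.1.** *Let $\mathcal N_1,\mathcal N_2$ be disjoint index sets, and let the weights $r_i>0$ be independent of the $Z_i$. Suppose that $n^{-1}\sum_{\mathcal N_a}h(r_i)\to\int h\,d\nu_a<\infty$, for $a=1,2$ and every continuous $h=O(1+|\log r|)$. Suppose also that $\nu_1+\nu_2$ has mass greater than $\gamma$. Put*

$$S=\frac1p\sum_{\mathcal N_1}r_i\Lambda^{1/2}Z_iZ_i^T\Lambda^{1/2}+\frac1p\sum_{\mathcal N_2}r_iZ_iZ_i^T,$$

$$\Psi(q)=\int\log(1+r\langle\lambda q\rangle)\,d\nu_1+\int\log(1+r\langle q\rangle)\,d\nu_2-\gamma\langle\log q\rangle,\qquad q\in(0,\infty)^p.$$

*Then $n^{-1}\log\det S+\gamma-\inf\Psi\to0$. If $\Lambda=I_p$, then $\inf\Psi=\Gamma[\nu_1+\nu_2]$.*

*Proof.* The last claim follows from $\langle\log q\rangle\le\log\langle q\rangle$.

The derivative of $\log\det S$ in $\log r_i$ lies in $[0,1]$, as does that of $\log(1+re)$ in $\log r$. Clipping the weights to $[1/M,M]$ therefore changes $n^{-1}\log\det S$ and $\inf\Psi$ by at most

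$$\int(|\log r|-\log M)_+\,d(\nu_1+\nu_2)+o_P(1).$$

So we may assume that the weights lie in $[1/M,M]$, and we condition on them.

Write $S=YY^T$, with $v_{ij}=r_i\lambda_j/p$ on $\mathcal N_1$ and $v_{ij}=r_i/p$ on $\mathcal N_2$. For $z\ge0$ let

$$\Phi(z)=\min_q\Big\{\sum_i\log\Big(1+\sum_jv_{ij}q_j\Big)+\sum_j(zq_j-1-\log q_j)\Big\}.$$

The objective is convex and coercive in $\log q$. Its stationarity equations are those following (6), and substituting them shows that the right side of (6) is $\Phi(z)+o(p)$. The gradient of $\log\det(zI_p+YY^T)$ in $Y$ has squared norm at most $p/z$. By the Gaussian Poincaré inequality, this log determinant has variance $O(1)$.

It remains to let $z\downarrow0$. With probability tending to one, $\|S^{-1}\|$ is bounded, so

$$0\le\log\det(zI_p+S)-\log\det S\le Cpz.$$

At the minimiser for $z=0$, stationarity gives $q_j/q_{j'}\le K^2$ and $\sum_i(1-w_i)=p$. These relations confine every $q_j$ to a fixed compact subset of $(0,\infty)$. Hence $0\le\Phi(z)-\Phi(0)\le Cpz$. The same argument confines the minimiser of $\Psi$. On such a set, $n^{-1}$ times the objective at $z=0$ equals $\Psi-\gamma+o(1)$ uniformly. ∎

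For $t=k/n$, the eigenvalues of $(S_k+\tilde S_k)^{-1}S_k$ are $u=tx/(tx+1-t)$ with $x=x_j(k)$. Write $\phi_t(u)=f_t(x)$, so that $xf_t'(x)=u(1-u)\phi_t'(u)$. For $\alpha>0$ let

$$\chi_\alpha(u)=\log(\alpha u+1-u).$$

The derivatives of $\chi_\alpha$ in $\alpha$ at $\alpha=1$ are nonzero multiples of $u,u^2,\dots$. Hence the $\chi_\alpha$ and the constants span a dense subspace of $C^1(\mathcal K)$, for every compact interval $\mathcal K\subset(0,1)$.

**Lemma A.2.** *Let $\nu$ have finite support and $\Lambda=\kappa I_p$, with $\kappa=1$ allowed. For $t\in\mathcal I$ put*

$$\nu_L=(t\wedge\theta)\,\kappa\star\nu+(t-\theta)_+\nu,\qquad\nu_R=(\theta-t)_+\,\kappa\star\nu+(1-t\vee\theta)\,\nu.$$

*There is a unique law $\mu_{t,\theta,\kappa}$ with compact support in $(0,1)$ such that*

$$\gamma\int\chi_\alpha\,d\mu_{t,\theta,\kappa}=\Gamma[\alpha\star\nu_L+\nu_R]-\Gamma[\nu_L+\nu_R]\qquad(\alpha>0).\tag{7}$$

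*The function $M(t;\theta,\kappa)=\int\phi_t\,d\mu_{t,\theta,\kappa}$ is continuous in $t$, and*

$$\max_k\Big|p^{-1}\sum_jf_{k/n}(x_j(k))-M(k/n;\theta,\kappa)\Big|\to0.$$

*Proof.* We have $S_k\succeq S_\ell$, $\tilde S_k\succeq\tilde S_{n-\ell}$ and $S_k+\tilde S_k=S_n$. So, with probability tending to one, the eigenvalues $u$ for all $k$ lie in one compact interval $\mathcal K\subset(0,1)$. Next,

$$\sum_j\chi_\alpha(u_j)=\log\det(\alpha S_k+\tilde S_k)-\log\det(S_k+\tilde S_k).$$

Lemma A.1 and density give convergence of the empirical distribution for each $t$, together with (7).

Moving from $k$ to $k'$ perturbs $S_k$ by rank at most $|k-k'|$ and leaves $S_n$ fixed. The empirical distribution function therefore moves by at most $|k-k'|/p$. This gives continuity and uniformity in $t$. ∎

The same $\mathcal K$ serves for a collection of pairs $(\kappa,\nu)$ under two conditions. First, $\kappa^{\pm1}$ and the support points of $\nu$ are bounded above. Second, $t_0\nu[c,\infty)-\gamma$ is bounded away from zero and positive, for some fixed $c>0$.

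When $\kappa=1$ we write $\mu^\nu_t$ and $M_0(t)$. Differentiating (7) at $\alpha=1$ shows that $\mu_t^\nu$ has mean $t$. Define

$$G(t;\theta,\kappa)=M(t;\theta,\kappa)-M_0(t),\qquad J_\nu(t)=\int u(1-u)\phi_t'(u)\,d\mu_t^\nu(u),$$

and $\rho(t,\theta)=\min\{\theta/t,(1-\theta)/(1-t)\}$.

**Lemma A.3.** *For finitely supported $\nu$, as $\epsilon\to0$,*

$$G(t;\theta,\exp\epsilon)=\epsilon\,\rho(t,\theta)J_\nu(t)+o(\epsilon).$$

*The remainder is uniform in $t$ if $t\mapsto\phi_t$ is continuous into $C^1(\mathcal K)$.*

*Proof.* Consider the functionals $\phi\mapsto\epsilon^{-1}\int\phi\,d(\mu_{t,\theta,\exp\epsilon}-\mu_t^\nu)$. By the min-max principle, the change moves each ordered $\log x_j(k)$ by at most $|\epsilon|$. The functionals are thus uniformly bounded on $C^1(\mathcal K)$. It suffices to find their limit, uniformly in $t$, for $\phi=\chi_\alpha$.

Let $e$ be the minimiser for $\Gamma[t\,\alpha\star\nu+(1-t)\nu]$. Differentiating (7) in $\log\alpha$ gives

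$$a(\alpha):=t\int\frac{\alpha re}{1+\alpha re}\,d\nu=\gamma\int\frac{\alpha u}{\alpha u+1-u}\,d\mu_t^\nu.$$

By (5), the derivative of $\Gamma[\alpha\star\nu_L+\nu_R]$ in $\epsilon$ at zero is

$$\frac{t\wedge\theta}{t}\,a(\alpha)+\frac{(\theta-t)_+}{1-t}\{\gamma-a(\alpha)\}=\rho(t,\theta)\,a(\alpha)+\frac{\gamma(\theta-t)_+}{1-t}.$$

Subtracting the value at $\alpha=1$ and dividing by $\gamma$ leaves $\rho(t,\theta)\int u(1-u)\chi_\alpha'\,d\mu_t^\nu$. The convergence is uniform because the right side of (7) is smooth in $(t,\epsilon)$ on each side of $t=\theta$. ∎

**Lemma A.4.** *Suppose that $f$ locates proportional changes under a finitely supported $\nu$. Then, for all $t,\theta$ in the interior of $\mathcal I$ and all $\kappa>0$,*

$$G(t;\theta,\kappa)\le G(\theta;\theta,\kappa)\qquad\text{and}\qquad J_\nu(t)=0.\tag{8}$$

*Proof.* Let $\kappa,\kappa'\ne1$. By consistency and Lemma A.2, there are non-random $k_n$ with $k_n/n\to\theta$ that maximise $M(k/n;\theta,\kappa)-c_n(k)$ up to $o(1)$. Likewise there are $k_n'$ with $k_n'/n\to t$ that maximise $M(k/n;t,\kappa')-c_n(k)$ up to $o(1)$.

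Compare $k_n$ with $k_n'$ in both problems and add the two inequalities. The centring cancels, leaving

$$M(\theta;\theta,\kappa)-M(t;\theta,\kappa)\ge M(\theta;t,\kappa')-M(t;t,\kappa').$$

Letting $\kappa'\to1$ gives the first claim.

Now apply Lemma A.3 with both signs of $\epsilon$. This gives $\rho(t,\theta)J_\nu(t)=J_\nu(\theta)$, and likewise with $t$ and $\theta$ exchanged. Since $\rho(t,\theta)\rho(\theta,t)<1$ for $t\neq\theta$, we conclude that $J_\nu=0$. ∎

The next lemma is the main step. Its proof perturbs the Gaussian law by a small atom. A large enough atom creates eigenvalues outside the bulk, as in finite rank perturbation theory (Benaych-Georges and Nadakuditi, 2011).

**Lemma A.5.** *Let $t\in\mathcal I\setminus\{1/2\}$, $\eta_0>0$ and $\chi\in C^1(0,1)$. Suppose that $\int\chi\,d\mu_t^\nu=0$ for every $\nu$ with at most three support points and $\nu(\{1\})\ge1-\eta_0$. Then $\chi(u)$ is a constant multiple of $u-t$.*

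*Proof.* **Step 1: varying the dimension ratio.** Let $\mu_{y,\eta,r}$ be the null law at $t$ when $\gamma$ is replaced by $y$ and the mixing law is $(1-\eta)\delta_1+\eta\delta_r$. For small $\xi$ and $\eta$, take

$$\nu=(1-\xi)\{(1-\eta)\delta_1+\eta\delta_r\}+\xi\delta_\varepsilon.$$

As $\varepsilon\downarrow0$, the supports of $\mu_t^\nu$ stay in one compact interval. By (7), $\mu_t^\nu\to\mu_{y,\eta,r}$ with $y=\gamma/(1-\xi)$. Hence

$$\int\chi\,d\mu_{y,\eta,r}=0\tag{9}$$

for all $y$ in an open interval $\mathcal Y\subset(\gamma,t_0)$, all $r>1$ and all small $\eta\ge0$.

**Step 2: the derivative in $\eta$.** Put

$$v=y(1-y),\qquad m=t(1-y)+y(1-t),\qquad s=\sqrt{t(1-t)v},\qquad U(\zeta)=m+s(\zeta+1/\zeta).$$

The interval $B_y=[m-2s,m+2s]$ lies in $(0,1)$. It has $t$ in its interior, because $4s^2-(m-t)^2=y\{4t(1-t)-y\}>0$. Also put

$$d=\frac{v(r-1)}{1+y(r-1)},\qquad\zeta_1=\frac{(1-t)d}s,\qquad\zeta_2=-\frac{td}s.$$

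As $r$ runs through $(1,\infty)$, $d$ runs through $(0,1-y)$. We have

$$u_1:=U(\zeta_1)=m+(1-t)d+\frac{tv}d,\qquad u_2:=U(\zeta_2)=m-td-\frac{(1-t)v}d.$$

At $d=1-y$ we have $\zeta_1>1$, $\zeta_2<-1$, $u_1=1$ and $u_2=0$. Consequently $u_1$ covers $(m+2s,1)$ while $\zeta_1>1$, and $u_2$ covers $(0,m-2s)$ while $\zeta_2<-1$.

For $h\in C^1(0,1)$, let $h_k=\pi^{-1}\int_0^\pi h(m+2s\cos\omega)\cos(k\omega)\,d\omega$, and define

$$h^+(\zeta)=\sum_{k\ge1}h_k\zeta^k\quad(|\zeta|<1),\qquad h^+(\zeta)=h(U(\zeta))-h_0-h^+(1/\zeta)\quad(|\zeta|>1).$$

We claim that, if $|\zeta_1|\ne1$ and $|\zeta_2|\neq1$, then

$$\lim_{\eta\downarrow0}\frac y\eta\int h\,d(\mu_{y,\eta,r}-\mu_{y,0,r})=t\,h^+(\zeta_1)+(1-t)\,h^+(\zeta_2).\tag{10}$$

Changing about $\eta n$ of the weights is a perturbation of rank about $\eta n$. So the two distribution functions differ by at most $\eta/y$. After integration by parts, the functionals on the left are uniformly bounded on $C^1(\mathcal K)$, for a sufficiently large $\mathcal K$. The right side is also bounded there, and both sides vanish on constants. It is therefore enough to check (10) for $h=\chi_\alpha$.

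Let $e$ solve $t\frac{\alpha e}{1+\alpha e}+(1-t)\frac e{1+e}=y$. We can then write

$$\frac{\alpha e}{1+\alpha e}=y+(1-t)b,\qquad\frac e{1+e}=y-tb,\qquad-\frac y{1-t}<b<\frac yt.$$

By (7), the left side of (10) equals

$$t\log\frac{1+\alpha er}{1+\alpha e}+(1-t)\log\frac{1+er}{1+e}-\log\{1+y(r-1)\}.$$

This simplifies to

$$t\log\Big(1+\frac{(1-t)bd}v\Big)+(1-t)\log\Big(1-\frac{tbd}v\Big).$$

Put $\beta=sb/v$. The bounds on $b$ and $y<\min(t,1-t)$ give $|\beta|<1$. Solving for $\alpha$ in terms of $b$ shows that $\alpha u+1-u$ is a positive multiple of

$$v+b(u-m)+t(1-t)b^2.$$

At $u=U(\zeta)$, this equals $v(1+\beta\zeta)(1+\beta/\zeta)$. Hence $\chi_\alpha^+(\zeta)=\log(1+\beta\zeta)$ in both ranges of $\zeta$. Since $\beta\zeta_1=(1-t)bd/v$ and $\beta\zeta_2=-tbd/v$, this proves (10).

**Step 3: inside $B_y$.** By (9) and (10), for all small $d>0$,

$$\sum_{k\ge1}h_k\,(d/s)^k\,t(1-t)\{(1-t)^{k-1}-(-t)^{k-1}\}=0,\qquad h=\chi.$$

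Since $t\ne1/2$, the expression in braces is nonzero for every $k\ge2$. Thus $h_k=0$ for $k\geq2$, and $\chi$ is affine on $B_y$. Every $B_y$ contains a neighbourhood of $t$, so one affine function serves for all $y\in\mathcal Y$. Subtract it from $\chi$, and call the result $\tilde\chi$.

**Step 4: outside $B_y$.** The right side of (10) vanishes for affine $h$, and $\tilde\chi$ vanishes on $B_y$. Therefore

$$t\,\tilde\chi(u_1)\mathbf 1\{\zeta_1>1\}+(1-t)\,\tilde\chi(u_2)\mathbf 1\{\zeta_2<-1\}=0$$

on the open set of $(d,y)$ where $|\zeta_1|,|\zeta_2|\ne1$. The indicators are locally constant on this set. Moreover,

$$\det\frac{\partial(u_1,u_2)}{\partial(d,y)}=(1-2t)\Big(1-\frac{1-2y}d-\frac v{d^2}\Big)=\frac{(1-2t)(d+y)(d+y-1)}{d^2}\ne0.$$

So $u_1$ and $u_2$ can be varied independently. It follows that $\tilde\chi'(u_1)=0$ whenever $\zeta_1>1$, and that $\tilde\chi'(u_2)=0$ whenever $\zeta_2<-1$.

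For fixed $y$, this covers all but finitely many points of $(0,1)\setminus B_y$. Hence $\tilde\chi=0$, and $\chi$ is affine on $(0,1)$. Finally, $\mu_t^{\delta_1}$ has mean $t$, so $\chi(t)=0$. ∎

The last lemma is the usual leave-one-out argument for scale mixtures; compare El Karoui (2009) and Couillet et al. (2015).

**Lemma A.6.** *Let Assumptions 3.1 and 3.2 hold, and let $N/n\to s>\gamma$. Put $\Omega=p^{-1}\sum_{i\le N}r_iZ_iZ_i^T$, and let $\Omega_i$ omit the $i$th term. Then $\|\Omega^{-1}\|=O_P(1)$, and*

$$\max_{i\le N}|p^{-1}Z_i^T\Omega_i^{-1}Z_i-e(s)|\to0,\qquad p^{-1}\operatorname{tr}\Omega^{-1}\to e(s),\qquad p^{-1}\operatorname{tr}(\Lambda^{-1}\Omega^{-1})\to e(s)\int\lambda^{-1}dH.$$

*Proof.* Choose $c>0$ with $s\nu[c,\infty)>\gamma$. Keeping only the terms with $r_i\ge c$ shows that, with probability tending to one, all the $\|\Omega_i^{-1}\|$ are bounded by one constant. Also $|\operatorname{tr}\Omega_i^{-1}-\operatorname{tr}\Omega^{-1}|\le\|\Omega_i^{-1}\|$. Hence

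$$a_i:=p^{-1}Z_i^T\Omega_i^{-1}Z_i=p^{-1}\operatorname{tr}\Omega^{-1}+o_P(1)$$

uniformly in $i$. The Sherman–Morrison formula gives $\sum_ir_ia_i/(1+r_ia_i)=p$. Comparing this with (5), whose left side is strictly increasing in $e$, proves the first two limits.

By rotation invariance, every $(\Omega^{-1})_{jj}$ is distributed as $\xi^T\Omega^{-1}\xi$, with $\xi$ independent and uniform on the unit sphere. These entries therefore tend to $e(s)$. They are bounded with probability tending to one, so $\langle|(\Omega^{-1})_{jj}-e(s)|\rangle\to0$. This gives the third limit. ∎

## B Proof of Main Results

**Proof of Theorem 3.4.** Here $J_{\delta_1}(t)=w(t)\int\psi'(\log x)\,dF_{\gamma,t}$. We first show that this has the sign of $t-1/2$.

For $0<y\le\gamma$, let $Q_y$ be the quadratic in (3) with $\gamma$ replaced by $y$. Its roots $x_\pm$ satisfy

$$\sqrt{x_-x_+}=\frac{1-y/t}{1-y/(1-t)}.$$

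The density of $yF_{y,t}$ is $\sqrt{(Q_y)_+}\big/[2\pi x\{1/t+x/(1-t)\}]$, which vanishes at $y=0$. Its derivative in $y$ is zero outside $[x_-,x_+]$, and inside it equals

$$\frac12\Big(1+\frac{\sqrt{x_-x_+}}x\Big)\frac1{\pi\sqrt{(x_+-x)(x-x_-)}}.$$

This is the density of an equal mixture of $\xi_y$ and $x_-x_+/\xi_y$, where $\xi_y$ has the arcsine law on $[x_-,x_+]$. Since $\psi'$ is odd,

$$\gamma\int\psi'(\log x)\,dF_{\gamma,t}=\frac12\int_0^\gamma E\big[\psi'(\log\xi_y)-\psi'(\log\xi_y-\log x_-x_+)\big]\,dy.$$

As $\psi'$ is strictly increasing, the integrand has the sign of $\log x_-x_+$, which is the sign of $t-1/2$. Lemma A.4 now gives the last assertion of the theorem.

The continuous function $\rho(t,\theta)J_{\delta_1}(t)$ has a positive maximum $m^*$ on $\mathcal I$. For some $c>0$, it is at most $m^*/2$ on $t\le1/2+c$. By the uniform version of Lemma A.3, for small $\log\kappa>0$ the maximum of $G(\cdot;\theta,\kappa)$ is positive and exceeds its supremum over $t\le1/2+c$. By Lemma A.2, $T_f(k)-G(k/n;\theta,\kappa)\to0$ uniformly. This proves the case $\kappa>1$. The case $\kappa<1$ is the same, with $-J_{\delta_1}$ in place of $J_{\delta_1}$. ∎

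**Proof of Theorem 3.5.** (a) Let $t\neq1/2$ be interior to $\mathcal I$. By Lemma A.4, the function $\chi(u)=u(1-u)\phi_t'(u)$ satisfies the hypothesis of Lemma A.5. Hence

$$xf_t'(x)=w(t)(u-t)=w(t)\,xg_t'(x),$$

and so $f_t=w(t)g_t+b(t)$. Here $b(t)=f_t(1)$ and $w(t)=\{f_t(2)-f_t(1)\}/g_t(2)$ are continuous, so the identity extends to all of $\mathcal I$. If $w$ were identically zero, $\hat\tau$ would be non-random and could not be consistent for two different values of $\theta$.

(b) Statement 3 trivially implies statement 1. Statement 2 implies statement 3 by Theorem 4.1 with $\tilde\Gamma=\Gamma$, whose proof below does not use the present theorem.

Assume statement 1. By (a), $f_t=w(t)g_t+b(t)$. For interior points $\theta\le t$, Lemma A.1 gives

$$\gamma\,G(t;\theta,\kappa)=w(t)\{\mathcal E(1,\theta)-t\,\mathcal E(t,\theta/t)\},$$

where

$$\mathcal E(s,\pi)=\min_e\{\pi V_s(\kappa e)+(1-\pi)V_s(e)\}-\Gamma(s).$$

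Expanding $V_s$ in $\log e$ about its minimum, as $\kappa\to1$,

$$\mathcal E(s,\pi)=\tfrac12\pi(1-\pi)W(s)\log^2\kappa+o(\log^2\kappa),\qquad W(s)=s\int\frac{re(s)}{\{1+re(s)\}^2}\,d\nu.$$

The inequality in (8) therefore implies

$$w(t)\Big\{1-\frac{t-\theta}{t(1-\theta)}\,\frac{W(t)}{W(1)}\Big\}\le w(\theta).\tag{11}$$

Take $\nu=(\gamma/t)\delta_R+(1-\gamma/t)\delta_1$ and let $R\to\infty$. For $s=t$, equation (5) reads

$$\frac{\gamma}{1+Re}=\frac{(t-\gamma)e}{1+e}.$$

The common value must tend to zero. Since $W(t)$ is at most twice this value, $W(t)\to0$. For $s=1$, equation (5) gives $e\to0$ and $Re/(1+Re)\to t$, so that $W(1)\to\gamma(1-t)>0$.

Thus (11) gives $w(t)\le w(\theta)$ whenever $\theta<t$. Since $g_{1-t}(1/x)=g_t(x)$, reversing time gives the same inequality for $t<\theta$. So $w$ is constant. It is nonnegative by (11) and nonzero by (a). ∎

**Proof of Theorem 4.1.** Put $L=\int\log\lambda\,dH$ and $h=\int\lambda^{-1}dH$.

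**Step 1: the centring.** By Lemma A.6, $\hat r_i=r_i\{e(t_0)+o_P(1)\}$ uniformly in $i\le\ell$. The objective defining $\hat\Gamma(s)$ is convex in $\log e$ and converges pointwise to a coercive limit. Hence $\hat\Gamma(s)\to\Gamma(s)+\gamma\log e(t_0)$ for each $s>\gamma$. The additive constant does not affect the minimiser of (4), and we drop it.

Both $\hat\Gamma$ and $\Gamma$ are concave in $s$, and $\Gamma'(s)=\int\log\{1+re(s)\}\,d\nu$ is continuous. So $\tilde\Gamma\to\Gamma$ uniformly on $\mathcal I$, and its difference quotients over steps of size $1/n$ converge uniformly to $\Gamma'$. We use nothing else about $\tilde\Gamma$. By time reversal, it is then enough to treat $k\ge\tau$.

**Step 2: consistency.** Let $k/n\to t>\theta$ and $\pi=\theta/t$. Apply Lemma A.1 to $S_k$, with $\nu_1=\theta\nu$ and $\nu_2=(t-\theta)\nu$. Given $q$, put $a=\langle\lambda q\rangle$ and $a'=\langle q\rangle$. Since $\langle q\{\pi\lambda/a+(1-\pi)/a'\}\rangle=1$, Jensen's inequality gives

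$$-\langle\log q\rangle\ge\langle\log\{\pi\lambda/a+(1-\pi)/a'\}\rangle.$$

Hence

$$\Psi(q)\ge\pi V_t(a)+(1-\pi)V_t(a')+\gamma\langle g_\pi(\lambda a'/a)\rangle+\gamma\pi\langle\log\lambda\rangle.$$

Define

$$\Delta(t)=\min_{1/K\le a/a'\le K}\Big\{\pi V_t(a)+(1-\pi)V_t(a')-\Gamma(t)+\gamma\int g_\pi(\lambda a'/a)\,dH\Big\}.$$

By coercivity, the minimum is attained and is continuous in $t>\theta$. The function $g_\pi$ is nonnegative and vanishes only at $1$. So $\Delta(t)=0$ would force $a=a'=e(t)$ and $H=\delta_1$, and therefore $\Delta(t)>0$.

Lemma A.1 now gives

$$n^{-1}\log\det S_k\ge\Gamma(t)-\gamma+\gamma\pi L+\Delta(t)-o_P(1),$$

$$n^{-1}\log\det S_\tau\to\Gamma(\theta)-\gamma+\gamma L,\qquad n^{-1}\log\det\tilde S_k\to\Gamma(1-t)-\gamma,$$

where the last limit also holds for $k=\tau$. The log determinants are monotone in $k$, so these statements are uniform on $t\ge\theta+c$, for each $c>0$. On that set,

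$$n^{-2}\{C(k)-C(\tau)\}\ge t\Delta(t)-o_P(1).$$

Thus there is a sequence $\delta_n\to0$ with $P(|\hat\tau-\tau|\le\delta_nn)\to1$.

**Step 3: bounded error.** We approximate $C$ near $\tau$ by a random walk, as in Hinkley (1970). Let $\tau\le k\le\tau+\delta_nn$. A positive perturbation of rank $j$ changes the trace of an inverse by at most $j$ times the norm of that inverse. Lemma A.6 and the bound on quadratic forms therefore give, uniformly in $k$,

$$\frac{\det S_{k+1}}{\det S_k}=1+r_{k+1}\{he(\theta)+o_P(1)\},\qquad\frac{\det\tilde S_k}{\det\tilde S_{k+1}}=1+r_{k+1}\{e(1-\theta)+o_P(1)\}.$$

Summing logarithms shows that $n^{-1}(\log\det S_k-\log\det S_\tau)$ and $n^{-1}(\log\det\tilde S_k-\log\det\tilde S_\tau)$ are uniformly $o_P(1)$.

Write (4) as $C(k)=kD_k+(n-k)\tilde D_k$. Then

$$C(k+1)-C(k)=D_{k+1}-\tilde D_{k+1}+k(D_{k+1}-D_k)+(n-k)(\tilde D_{k+1}-\tilde D_k).$$

It follows that, uniformly in $k$,

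$$n^{-1}\{C(k+1)-C(k)\}=\xi(r_{k+1})+o_P(1)\{1+\log(1+r_{k+1})\},$$

where

$$\xi(r)=\gamma L+\theta\big[\log\{1+rhe(\theta)\}-\Gamma'(\theta)\big]-(1-\theta)\big[\log\{1+re(1-\theta)\}-\Gamma'(1-\theta)\big].$$

The mean of this increment is

$$\int\xi\,d\nu=\{V_\theta(he(\theta))-\Gamma(\theta)\}+\gamma(L+\log h).$$

The first term is nonnegative, and vanishes only if $h=1$. By Jensen's inequality the second is nonnegative, and vanishes only if $H$ is a point mass. Since $H\ne\delta_1$, the mean is positive.

By the strong law of large numbers, for each $\epsilon>0$ there is a $j_0$ with the following property. For large $n$, with probability at least $1-\epsilon$, we have $C(\tau+j)>C(\tau)$ for all $j_0\le j\le\delta_nn$. Hence $\hat\tau-\tau=O_P(1)$. If $\nu=\delta_1$, then $\xi(r_{k+1})$ is a positive constant, and we may take $j_0=1$. ∎

**Proof of Proposition 4.2.** By time reversal, we may assume that $\Sigma_1=\kappa\Sigma_2$. Let $t=(1+z)/2$ with $z\ge0$, so that $\gamma_1=c/(1+z)$ and $\gamma_2=c/(1-z)$. Let $\sigma$ equal $\kappa$ with probability $1/(1+z)$, and $1$ otherwise. Write $m_j$ for the moments of the limiting law of the $x_j(k)$, and $y(a)$ for the mean of $ax/(1+ax)$ under that law.

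Differentiating (7) in $\alpha=a(1-t)/t$ and using (5) gives

$$y=E\frac{\sigma\omega}{1+\gamma_1\sigma\omega},\qquad\omega=\frac{a(1-y)}{1-\gamma_2(1-y)}.$$

Expanding at $a=0$ gives

$$m_1=\frac{E\sigma}{1-\gamma_2},\qquad m_2=\frac{(E\sigma)^2}{(1-\gamma_2)^3}+\frac{\gamma_1E\sigma^2}{(1-\gamma_2)^2}.$$

Put $B(\sigma)=\sigma m_{-1}/(1+\gamma_1\sigma m_{-1})$. Expanding at $a=\infty$ gives

$$EB=1,\qquad m_{-2}=m_{-1}^2\Big(\gamma_2+\frac1{1-\gamma_1EB^2}\Big).$$

At $z=0$ we have $m_{-1}=1/(\kappa q)$, $B(\kappa)=1$ and $B(1)=\beta$. The derivatives in $z$ there are as follows:

- those of $\gamma_1$ and $\gamma_2$ are $-c$ and $c$;
- that of $E\sigma^j$ is $1-\kappa^j$;
- that of $B(\kappa)$ is $1-\beta$, by differentiating $B(\kappa)+zB(1)=1+z$;
- that of $EB^2$ is $(1-\beta)^2$.

Together with $1/B(\kappa)=\gamma_1+1/(\kappa m_{-1})$, these show that the derivative of $m_j$ is $d_j$, for $j=\pm1,\pm2$.

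The mean of $f^*$ is $2+m_2-2m_1+m_{-2}-2m_{-1}$, so its derivative in $z$ is $\Xi(\kappa)$. By symmetry, $w$ and $M_0$ have zero derivative at $t=1/2$. The right derivative of $G(\cdot;1/2,\kappa)$ at $1/2$ is therefore $2w(1/2)\,\Xi(\kappa)>0$. So $G$ is not maximal at $1/2$, and Lemma A.2 completes the proof. ∎
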